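# The price of robustness in signature kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust signature rescales each path so that its signature lies in a fixed ball. Ridge regression with the resulting bounded kernel converges at rate $N^{-1/2}$ when the regression function belongs to its RKHS. We ask how fast it learns the functions for which the *ordinary* signature kernel has this guarantee, such as the endpoint or the time integral of the path. For time-augmented Brownian data and the standard normalization of Chevyrev and Oberhauser with rational exponent, we show that no non-constant such function is learned at a polynomial rate with a polynomially decaying ridge parameter. For normalizations that saturate rapidly, the excess risk under the best ridge parameter is $\exp(-(\log N)^{4/5+o(1)})$. The loss can be avoided: dividing the signature by its squared norm gives a bounded kernel that learns all these functions at rate $N^{-1+o(1)}$.

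## 1 Introduction

The signature $S(x)=(1,S_1(x),S_2(x),\dots)$ of a path $x:[0,T]\to\mathbb R^d$ collects the iterated integrals of $t\mapsto(t,x_t)$. Its linear functionals serve as polynomials on path space. Those with square-summable coefficients form the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the *signature kernel* $k(x,x')=\langle S(x),S(x')\rangle$, see [KO19, Sal+21].

This kernel is unbounded. Chevyrev and Oberhauser [CO22] therefore introduced the *robust signature* $\widehat S(x)=(\Lambda(x)^nS_n(x))_{n\ge0}$, where the factor $\Lambda(x)\in(0,1]$ keeps $\widehat S(x)$ in a fixed ball. We write $\hat k$ for its kernel and $\widehat{\mathcal H}$ for the RKHS. Robust signatures are used, for instance, in optimal stopping [BPS25] and local regression [BGP25].

We consider the estimation of $f^*(x)=\mathbb E[Y\mid X=x]$ from $N$ independent samples by kernel ridge regression. Bayer and Kellermann [BK26] prove an excess risk of order $N^{-1/2}$ for both kernels. For $k$ they need moment conditions on $k(X,X)$, which is heavy tailed already for Brownian motion. For $\hat k$ they need none, so robustness appears to cost nothing. However, the first result assumes $f^*\in\mathcal H$ and the second assumes $f^*\in\widehat{\mathcal H}$. This suggests a question:

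*How fast does the robust kernel learn a function $f^*\in\mathcal H$?*

To our knowledge, only qualitative answers are available, namely density in $L^p$ [BPS25] and consistency [SA23, BK26]. The rates in [Fer22, Hor+26] concern the ordinary signature, as do the near-parametric rates in [Xod26]. Closest in spirit is the work of Smale and Zhou [SZ03], who showed that a fixed smooth kernel cannot approximate non-smooth targets at a polynomial rate. Our targets may be as regular as $f^*(x)=x_T^1$, and the obstruction comes from the normalization.

We answer the question for Brownian motion in any dimension and for every non-constant $f^*\in\mathcal H$. The normalization is specified by a bounded *profile* $\psi$ through $\|\widehat S\|^2=\psi(\|S\|^2)$.

**Power profiles.** These form the standard family of [CO22], whose truncated version is used in the experiments of [BK26]. If the exponent of the profile is rational and the ridge parameter decays at most polynomially, the excess risk is at least $N^{-o(1)}$. Moreover, $\mathcal H\cap\widehat{\mathcal H}$ consists of the constants, so the two guarantees of [BK26] never apply to the same non-constant target. See Theorems 1 and 4 and Corollary 3.

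**Rapid profiles.** If $\psi$ approaches its supremum quickly, as $\psi(k)=\min(k,\kappa)$ does, we determine the rate. In probability,
$$\inf_{\lambda>0}\mathcal E_{\rm rel}[\hat f_N^\lambda]=\exp\big(-(\log N)^{4/5+o(1)}\big).$$
The upper bound holds for every profile. See Theorems 2 and 4.

**Inverted signature.** The kernel $k(x,x')/(k(x,x)k(x',x'))$ is bounded by one and learns every $f^*\in\mathcal H$ at rate $N^{-1+o(1)}$. See Theorem 5.

Section 2 fixes the setting, and Sections 3 and 4 state the results. The proofs are in the appendix.

## 2 Signatures and normalized kernels

We collect the facts on signatures that we need in Section 2.1, and define the robust estimator in Section 2.2. Constants $c,C>0$ may change from line to line.

### 2.1 Signatures of rough paths

Fix $d\ge1$, $T>0$ and $\alpha\in(1/3,1/2)$. Let $\mathcal X$ be the space of geometric $\alpha$-Hölder rough paths in $\mathbb R^d$ on $[0,T]$, started at zero. Signatures are taken after time augmentation. The basis of $\mathbb R^{d+1}$ is $e_0,\dots,e_d$, with $e_0$ the time direction, and $S^w$ is the coordinate of $S$ at the word $w$.

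For a real or complex tensor series $v=(v_n)_{n\ge0}$ put
$$\|v\|^2=\sum_n\|v_n\|^2,\qquad |v|=\sum_n\|v_n\|,\qquad \delta_uv=(u^nv_n)_{n\geq0}.$$
The norm $|\cdot|$ is submultiplicative, and $\|vw\|$ and $\|wv\|$ are at most $|v|\,\|w\|$. The inner product is always extended *bilinearly* to complex series. We set
$$K_u(x)=\langle\delta_uS(x),\delta_uS(x)\rangle,\qquad K=K_1,$$
and split $K=K_{\le n}+K_{>n}$ according to the level. We use the following standard facts, see [FV10].

**(S1)** By Lyons' extension theorem, $\|S_n(x)\|\le(C\|x\|)^n/(\alpha n)!$, where $\|x\|$ is the homogeneous $1/\alpha$-variation norm of the augmented path. For $y\in\mathcal X$ and a Lipschitz path $h$ in $\mathbb C^d$, the signature $S(y+h)$ of the translated path is $|\cdot|$-continuous in $(y,h)$. It is entire in any parameters on which $h$ depends polynomially. Cutting $[0,T]$ into $\lceil1+|\xi|\rceil$ equal pieces and using Chen's identity gives
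$$|S(y+\xi h)|\le e^{C(1+|\xi|)},\qquad\xi\in\mathbb C,$$
for fixed $h$, uniformly for $y$ in bounded sets.

**(S2)** By the shuffle identity, a product of coordinates of $\delta_uS$ at levels $i$ and $j$ is a sum of $\binom{i+j}{i}$ coordinates at level $i+j$. Also $\langle S_n,v^{\otimes n}\rangle=\langle S_1,v\rangle^n/n!$. Hence real paths satisfy $K\ge I_0(2\|S_1\|)\geq I_0(2T)>1$, where $I_0(2r)=\sum_n r^{2n}/(n!)^2$ is the modified Bessel function.

**(S3)** The Stratonovich Brownian rough path $X$ has full support in $\mathcal X$, and $\|X\|$ has a Gaussian tail. Write $\|\cdot\|_2$ for the $L^2$ norm under its law. For real Lipschitz $h$, the Cameron–Martin theorem and Cauchy–Schwarz give
$$\mathbb E|G(X+h)|\le \exp\big(\tfrac12\|\dot h\|_{L^2[0,T]}^2\big)\|G\|_2.\tag{2.1}$$

**(S4)** We have $\mathbb EK(X)^2<\infty$ by [BK26, Section 3.3]. Fawcett's formula gives $0\le\mathbb ES^w(X)\le(T\vee1)^{2n}/n!$ for words of length $2n$. With (S2), this yields $\mathbb EK_{>n}(X)\le C^n/n!$ for $n\geq1$.

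### 2.2 Robust signatures and ridge regression

A *profile* is a bounded, continuous, non-decreasing function $\psi$ on $[1,\infty)$ with $1<\psi(k)\le k$ for $k>1$. Put $\kappa=\sup\psi$. Define $\Lambda(x)\in(0,1]$ and the robust signature by
$$K_{\Lambda(x)}(x)=\psi(K(x)),\qquad\widehat S(x)=\delta_{\Lambda(x)}S(x).$$
Then $\hat k\le\kappa$. The time coordinate is $\widehat S^{0}=T\Lambda$, so $\widehat S$ determines $S$. Every profile therefore defines a robust signature in the sense of [BK26]. We consider two classes.

- The *power profile* with threshold $M\ge1$ and exponent $a>0$ is that of [CO22, Example 4]. It equals $k$ for $k\le M$, and
$$\psi(k)=\kappa-\mu k^{-a}\quad(k>M),\qquad\kappa=M+M/a,\quad\mu=M^{1+a}/a.\tag{2.2}$$
- A profile is *rapid* if $\kappa-\psi(k)\le\exp(-k^b)$ for some $b>0$ and all large $k$. One example is $\min(k,\kappa)$, which rescales paths as little as possible. A strictly increasing example is $\kappa-(\kappa-1)e^{-(k-1)/(\kappa-1)}$.

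The space $\widehat{\mathcal H}$ consists of the functions $\langle\ell,\widehat S\rangle$ with $\|\ell\|<\infty$, normed by the least such $\|\ell\|$. The same holds for $\mathcal H$ and $S$.

From now on, $X$ is the Brownian rough path, $\mathbb EY^2<\infty$, and
$$f^*=\langle\ell^*,S\rangle\in\mathcal H,\qquad\|\ell^*\|=\|f^*\|_{\mathcal H}.$$
We split $f^*=f^*_{\le n}+f^*_{>n}$ by levels. Given independent copies $(X_i,Y_i)$ of $(X,Y)$, the estimator and the excess risk are
$$\hat f_N^\lambda=\operatorname*{arg\,min}_{f\in\widehat{\mathcal H}}\ \frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\|f\|_{\widehat{\mathcal H}}^2,\qquad\mathcal E_{\rm rel}[f]=\|f-f^*\|_2^2.$$

## 3 Bounds for the approximation and finite-sample error

We treat the approximation error in Section 3.1 and the estimator in Section 3.2. Section 3.3 recalls the tools behind the lower bounds. Constants may depend on $d$, $T$, $\psi$ and the law of $(X,Y)$.

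### 3.1 The approximation error

Define
$$D(R)=\inf\{\|f-f^*\|_2^2:\ \|f\|_{\widehat{\mathcal H}}\le R\}.$$

**Theorem 1.** *Let $\psi$ be a power profile with rational exponent, and let $f^*\in\mathcal H$ be non-constant. For every $\varepsilon>0$ we have $D(R)\ge R^{-\varepsilon}$ for all large $R$.*

The idea is as follows. Continued below the threshold, the expression in (2.2) takes the value $1$. There the normalizing factor would vanish, and all robust features would be constant. We show that polynomially fast approximation propagates to this locus by analytic continuation, which forces $f^*$ to be constant.

Analytic continuation usually loses a power of $R$. To avoid this loss, we attach a long thin excursion to the path, which makes the relevant Riemann surfaces parabolic.

**Theorem 2.** *For every profile, every $f^*\in\mathcal H$ and all large $L$,*
$$D(e^L)\le\exp\big(-c\,(L/\log L)^{4/5}\big).\tag{3.1}$$
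*If the profile is rapid and $f^*$ is non-constant, then also*
$$D(e^L)\ge\exp\big(-C\,L^{4/5}\sqrt{\log L}\big).\tag{3.2}$$

To understand the exponent, note that $x_T^1=\widehat S^1/\Lambda$, while $\Lambda$ is itself a robust feature. Polynomials of degree $n$ approximate $1/\Lambda$ on $[\rho,1]$ with error about $e^{-cn\sqrt\rho}$. The event $\Lambda<\rho$ has probability about $e^{-c/\rho^2}$. The two errors balance at $\rho=n^{-2/5}$.

**Corollary 3.** *Let $\psi$ be rapid, or a power profile with rational exponent, and let $\widehat{\mathcal T}$ be the integral operator of $\hat k$ on $L^2$. No non-constant $f^*\in\mathcal H$ lies in the range of $\widehat{\mathcal T}^{\,r}$ for any $r>0$. In particular, $\mathcal H\cap\widehat{\mathcal H}$ consists of the constants.*

Indeed, suppose $f^*=\widehat{\mathcal T}^{\,r}g$. Its projection onto the eigenvalues above $t$ has $\widehat{\mathcal H}$-norm at most $t^{-1/2}\|f^*\|_2$ and error at most $t^r\|g\|_2$. Thus $D$ would decay polynomially.

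*Remark.* Theorem 1 extends to Brownian motion stopped at an independent time $\tau\in(0,T]$, provided $f^*$ is not almost surely a function of $\tau$. The proof uses only the almost sure statement (A.3), which survives conditioning on $\tau$.

### 3.2 The finite-sample error

**Theorem 4.** *Let $f^*\in\mathcal H$ be non-constant. Each of the following holds for all large $N$.*

*(i) For any profile and $\lambda=N^{-\beta}$ with fixed $\beta\in(0,1)$,*
$$\mathbb E\,\mathcal E_{\rm rel}[\hat f_N^\lambda]\le\exp\big(-c\,(\log N/\log\log N)^{4/5}\big).$$

*(ii) For a rapid profile, with probability at least $1-C/N$,*
$$\inf_{\lambda>0}\mathcal E_{\rm rel}[\hat f_N^\lambda]\ge\exp\big(-C(\log N)^{4/5}(\log\log N)^{13/10}\big).$$

*(iii) For a power profile with rational exponent and any fixed $\beta,\varepsilon>0$, with probability at least $1-C/N$,*
$$\inf_{\lambda\ge N^{-\beta}}\mathcal E_{\rm rel}[\hat f_N^\lambda]\ge N^{-\varepsilon}.$$

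Both lower bounds hold for noiseless responses, and both cover data-dependent choices of $\lambda$ within the stated range. The range in (iii) contains every choice for which [BK26] proves a rate or consistency.

*Remark (what remains open).* For power profiles we do not determine the exact rate between (i) and (iii). Part (iii) also does not cover irrational exponents or super-polynomially small $\lambda$. All results are asymptotic and concern the normalization computed from the full signature. The proof of Theorem 1 gives no estimate of the sample size at which the slowdown becomes visible.

### 3.3 Tools from potential theory

We use three classical facts about the harmonic measure $\omega_\zeta$ of a domain, seen from a point $\zeta$. See [GM05] for background.

**(P1)** If $G$ is holomorphic near the closure of a relatively compact domain in an open Riemann surface, then $\log|G(\zeta)|\le\int\log|G|\,d\omega_\zeta$. On an analytic slit, $\omega_\zeta$ is absolutely continuous with respect to arc length.

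**(P2)** (Beurling's estimate.) In the disc $|u|<r$ slit along $[\rho,r)$, where $\rho\le r/8$, the circle has harmonic measure at most $C\sqrt{\rho/r}$ from every point with $|u|\le3\rho$.

**(P3)** A connected Riemann surface is *parabolic* if Brownian motion on it is recurrent. If a compact arc is removed from the domains of an exhaustion of such a surface, the harmonic measure of the arc tends to one. A connected finite covering of $\mathbb C\setminus Z$, with $Z$ closed and discrete, is parabolic. Indeed, planar Brownian motion avoids $Z$, and its lift keeps returning to a compact set. Adding a discrete set of points preserves parabolicity.

## 4 Ridge regression with the inverted signature

One might suspect that every bounded kernel learns unbounded targets slowly. To see that this is false, apply inversion in the unit sphere to the signature:
$$\check S(x)=\frac{S(x)}{\|S(x)\|^2},\qquad\check k(x,x')=\frac{k(x,x')}{k(x,x)\,k(x',x')}.$$
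The map $\check S$ is continuous, satisfies $\|\check S\|\le1$, and determines $S$. The kernel requires only evaluations of $k$, so the PDE method of [Sal+21] applies to it directly.

**Theorem 5.** *Let $f^*\in\mathcal H$ and $\operatorname{Var}(Y\mid X)\le\sigma^2$. Let $\check f_N$ be the ridge estimator with $\lambda=1/N$ for the kernel $\check k$, or for the kernel $\check k+\hat k$ with any profile. For large $N$,*
$$\mathbb E\,\mathcal E_{\rm rel}[\check f_N]\le\frac{\|f^*\|_{\mathcal H}^2+\sigma^2}{N}\exp\Big(\frac{C\log N}{\log\log N}\Big),$$
*where $C$ depends only on $d$, $T$ and $\kappa$.*

The RKHS of the bounded kernel $\check k+\hat k$ contains $\widehat{\mathcal H}$, so it keeps all density properties of the robust signature.

The two normalizations differ in how they are undone. Undoing the inversion means multiplying by $K$, which the shuffle product does at small cost. Undoing the dilation means dividing by $\Lambda$.

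## A Appendix: proofs

Sections A.1 and A.2 prove Theorem 2, and Section A.3 proves Theorem 1. Sections A.4 and A.5 treat the estimators.

In Sections A.2 and A.3 we fix a real Lipschitz path $h$ with $h_T\ne0$ and $f^*(h)\ne f^*(0)$. It exists because $f^*$ is continuous and non-constant, and Lipschitz paths with $h_T\neq0$ are dense. Then $\xi\mapsto f^*(\xi h)$ is a non-constant entire function.

### A.1 Bounding the approximation error from above

*Proof of (3.1).* By (S1) and (S2), for small $c$ we have $K_{c/\|x\|}(x)\le\psi(I_0(2T))\le\psi(K(x))$. Thus $\Lambda(x)\ge c/\|x\|$, and (S3) gives
$$\mathbb P(\Lambda(X)<\rho)\le Ce^{-c/\rho^2}.\tag{A.1}$$

For large $n$ put $\rho=n^{-2/5}$ and $J=\lfloor n^{4/5}/(2\log n)\rfloor$. Let $\chi(u)=\prod_{i=1}^n(1-u/u_i)$, where the $u_i$ are the Chebyshev nodes of $[\rho,1]$. Then
$$|\chi|\le2\Big(\frac{1-\sqrt\rho}{1+\sqrt\rho}\Big)^n\le2e^{-2n^{4/5}}\quad\text{on }[\rho,1].$$
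Let $\pi$ be the Taylor polynomial of $1/\chi$ at zero of degree $J-1$. The $i$-th Taylor coefficient lies in $[0,(n/\rho)^i]$. Hence $0\le\chi\pi\le1$ on $[0,\rho]$, and $0\le\pi\le(n/\rho)^J\le e^{0.7n^{4/5}}$ on $[0,1]$.

The polynomial $\theta=1-\chi\pi$ is divisible by $u^J$. It has degree at most $2n$ and coefficients bounded by $n^{Cn}$. Define
$$f=\theta(\Lambda)f^*_{\le J}=\sum_{j\le J}\frac{\theta(\Lambda)}{\Lambda^j}\,\langle\ell_j^*,\widehat S_j\rangle.$$
Since $\Lambda^i=i!\,T^{-i}\langle e_0^{\otimes i},\widehat S_i\rangle$, the shuffle identity shows that $\|f\|_{\widehat{\mathcal H}}\le n^{Cn}$.

We have $f^*-f=f^*_{>J}+(\chi\pi)(\Lambda)f^*_{\le J}$. Therefore
$$\|f^*-f\|_2^2\le C\Big(\mathbb EK_{>J}+e^{-2n^{4/5}}\,\mathbb EK+\mathbb E[K\mathbf 1_{\Lambda<\rho}]\Big)\le e^{-cn^{4/5}},$$
by (S4), (A.1) and Cauchy–Schwarz. Take $n=\lfloor c'L/\log L\rfloor$ with $c'$ small. ∎

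### A.2 Bounding the approximation error for rapid profiles

The next lemma quantifies how well a holomorphic function can imitate a singular one.

**Lemma 6.** *Let $\varphi$ be holomorphic on $0<|u|<u_1\le1$ with $|\varphi(u)|\le e^{C_0/|u|}$. Suppose that, for some $m\ge1$, its Laurent coefficient of $u^{-m}$ has modulus at least $1/C_0$. Let $F$ be holomorphic on $|u|<u_1$ with $|F|\le e^{2L}$, where $L\geq0$. Then, for $0<\rho\le u_1/16$,*
$$\int_\rho^{u_1}|F-\varphi|\,du\ge e^{-C\Gamma},\qquad\Gamma=\frac1\rho+L\sqrt{\frac\rho{u_1}},$$
*where $C$ depends only on $C_0$ and $m$.*

*Proof.* Call the integral $I$. We may assume $I\le\rho$. On $|u|<u_1/2$ set $\tilde F(u)=\int_1^2F(su)\,ds$, and define $\tilde\varphi$ likewise.

On $[\rho,u_1/2)$ we have $|\tilde F-\tilde\varphi|\le I/\rho\le1$, and hence $|\tilde F|\le2e^{C_0/\rho}$. By (P1) and (P2), $|\tilde F|\le e^{C\Gamma}$ on $|u|\le3\rho$. So $|\tilde F-\tilde\varphi|\le e^{C\Gamma}$ on the annulus $\rho\le|u|\le3\rho$.

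Slit this annulus along $[3\rho/2,5\rho/2]$. Seen from the circle $|u|=2\rho$, the slit has harmonic measure at least $\omega_0$, an absolute positive constant. By (P1),
$$|\tilde F-\tilde\varphi|\le(I/\rho)^{\omega_0}e^{C\Gamma}\quad\text{on }|u|=2\rho.$$
The coefficient of $u^{-m}$ in $\tilde F-\tilde\varphi$ has modulus at least $2^{-m}/C_0$. Cauchy's estimate gives $2^{-m}/C_0\le(2\rho)^m(I/\rho)^{\omega_0}e^{C\Gamma}$, which implies the claim. ∎

*Proof of (3.2).* **Step 1: a curve through $u=0$.** Let $y$ lie in the unit ball of $\mathcal X$, and let $g_y(u,v)$ be the signature of the path $(ut,\,uy+vh)$ in $\mathbb C^{d+1}$. It is entire in $(u,v)$, locally bounded uniformly in $y$, and equal to $\delta_uS(y+(v/u)h)$ for $u\ne0$.

Put $Q_y=\langle g_y,g_y\rangle$. The function $Q_y(0,\cdot)$ does not depend on $y$. It is a non-constant power series with non-negative coefficients and constant term $1$. So $Q_y(0,v)=\kappa$ has a simple root $v_0>0$.

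By Rouché's theorem there are $r>0$, independent of $y$, and holomorphic functions $v_y$ on $|u|<r$ such that
$$Q_y(u,v_y(u))=\kappa,\qquad|v_y(u)-v_0|<v_0/2.$$
They are real for real $u$ and continuous in $y$. Put $\xi_y(u)=v_y(u)/u$. After shrinking $r$, we have $\xi_y'\le-1$ on $(0,r)$.

The function $\varphi_y(u)=f^*(y+\xi_y(u)h)$ is holomorphic on the punctured disc, and $|\varphi_y(u)|\le e^{C/|u|}$ by (S1). For $y=0$ it is unbounded near zero, by Liouville's theorem and because $\xi_y$ has a pole. So it has a non-zero Laurent coefficient of some order $-m<0$. By continuity, this coefficient is bounded away from zero for $y$ in a neighbourhood $\mathcal U$ of the zero path, contained in the unit ball. By (S3), $\mathbb P(X\in\mathcal U)>0$.

**Step 2: the robust signature follows the curve.** Let $f=\langle\ell,\widehat S\rangle$ with $\|\ell\|\le e^L$, and set $F_y(u)=\langle\ell,g_y(u,v_y(u))\rangle$. For large $L$, this holomorphic function is bounded by $e^{2L}$.

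Take $u\in(0,r)$ and $x=y+\xi_y(u)h$. Since $K_u(x)=\kappa$, we have $\Lambda(x)\le u$. Using $(u^n-\Lambda^n)^2\le u^{2n}-\Lambda^{2n}$, we get
$$\|\delta_uS(x)-\widehat S(x)\|^2\le\kappa-\psi(K(x)).$$
For small $u$, (S2) and $h_T\ne0$ give $K(x)\ge e^{c/u}$. As $\psi$ is rapid, the right-hand side is at most $e^{-4L}$ for $u\le u_1:=c_1/\log L$, with $c_1$ small. For these $u$,
$$|F_y(u)-f(x)|\le e^{-L}.$$

**Step 3: conclusion.** Let $\rho=L^{-2/5}$. By (2.1), Fubini's theorem and $\mathbb P(X\in\mathcal U)>0$, some $y\in\mathcal U$ satisfies
$$\int_0^{2v_0/\rho}|(f-f^*)(y+\xi h)|\,d\xi\le e^{C/\rho^2}\|f-f^*\|_2.$$
Substitute $\xi=\xi_y(u)$. Step 2 and Lemma 6 give
$$e^{-CL^{4/5}\sqrt{\log L}}\le\int_\rho^{u_1}|F_y-\varphi_y|\,du\le e^{CL^{4/5}}\|f-f^*\|_2+e^{-L}.$$
This proves (3.2). ∎

### A.3 Bounding the approximation error for power profiles

We first construct perturbations that, in the limit, change $K$ by a *polynomial* in a parameter $z$, while leaving $f^*$ and $K_u$ for $|u|<1$ unchanged.

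**Lemma 7.** *There are an entire function $q$, positive on $\mathbb R$, and Lipschitz paths $h_i(\xi,z)$, polynomial in $(\xi,z)\in\mathbb C^2$ and real for real $(\xi,z)$, such that*
$$K_u(h_i)\to K_u(\xi h),\qquad f^*(h_i)\to f^*(\xi h),\qquad K(h_i)\to P(\xi,z):=K(\xi h)+(1+z^2)^2q(\xi)\tag{A.2}$$
*as $i\to\infty$, locally uniformly in $|u|<1$ and $(\xi,z)\in\mathbb C^2$.*

*Proof.* We have
$$1+z^2=\pi^{-1/2}\int_{\mathbb R}\big(\theta^2+\tfrac12\big)e^{-(z-\theta)^2}\,d\theta.$$
So $1+z^2$ is a locally uniform limit of Riemann sums
$$A(z)=\sum_{j=1}^Jw_je^{2b_j(z)},\qquad w_j>0,\quad b_j(z)=-\tfrac12(z-\theta_j)^2.$$
By a diagonal argument, it suffices to prove (A.2) with one such $A$ in place of $1+z^2$, and with $q$ independent of $A$. All limits below are locally uniform.

Take a large height $H$ and put $\epsilon=1/I_0(2H)$. Consider the following path. It first runs through $\xi h$, slightly accelerated. Then, for $j=1,\dots,J$, it moves linearly to $\xi h_T+(H+b_j(z))e_1$ and waits there for time $\epsilon w_j$. Finally it returns linearly to $\xi h_T$. The acceleration is chosen so that the total time is $T$.

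As the duration of the linear moves tends to zero, the signature converges in $|\cdot|$ to $g_H\nu_H$, where
$$\nu_H=e^{He_1}\Big(\prod_{j=1}^Je^{b_je_1}e^{\epsilon w_je_0}e^{-b_je_1}\Big)e^{-He_1},$$
and $g_H\to g:=S(\xi h)$ in $|\cdot|$ as $H\to\infty$. It remains to analyse $g_H\nu_H$ in this limit.

The series $v_\pm=\sqrt\epsilon\,e^{\pm He_1}$ satisfy $\|v_\pm\|=1$ and
$$\|e_1v_\pm\mp v_\pm\|^2=2-2I_1(2H)/I_0(2H)\to0,$$
where $I_1=I_0'$. Hence $e^{\pm be_1}v_\pm=e^bv_\pm+o(1)$ in $\|\cdot\|$.

Expand the product in $\nu_H$ to first order in $\epsilon$. The remainder contributes $O(\epsilon^2e^{2H})=o(1)$. Thus, in $\|\cdot\|$,
$$\nu_H=1+A(z)\,v_+e_0v_-+o(1).$$

Write $g=\sum_k\gamma_ke_1^{\otimes k}$, where $\gamma_k$ is supported on words that do not end in the letter $1$. By factorial decay, $\sum_k(k+1)|\gamma_k|<\infty$. With $\gamma=\sum_k\gamma_k$ we get $gv_+=\gamma v_++o(1)$, and so
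$$g_H\nu_H=g+A(z)\,\gamma v_+e_0v_-+o(1).$$

The series $\gamma v_+e_0v_-$ is bounded in $\|\cdot\|$, and each of its levels tends to zero. This gives the first two limits in (A.2), and shows that its pairing with $g$ tends to zero.

Its pairing with itself equals $q(\xi):=\langle\gamma,\gamma\rangle$, because a word $w1^k01^l$ with $w$ not ending in $1$ determines $w$, $k$ and $l$. This gives the third limit.

Finally, $q$ is entire. The level-zero term of $\gamma$ is $e^{\xi h_T^1}$, so $q>0$ on $\mathbb R$. ∎

*Proof of Theorem 1.* Suppose the claim fails. Then there are $c>0$, $L_j\ge j$ and $\ell^{(j)}$ with $\|\ell^{(j)}\|\le e^{L_j}$ and $\|\langle\ell^{(j)},\widehat S\rangle-f^*\|_2\le e^{-2cL_j}$. We keep this $c$ fixed. By Borel–Cantelli, almost every Brownian path $x$ satisfies
$$\limsup_{j\to\infty}L_j^{-1}\log\big|\langle\ell^{(j)},\widehat S(x)\rangle-f^*(x)\big|\le-c.\tag{A.3}$$

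By (2.1) and Fubini's theorem, for almost every $y$ the path $y+h_i(\xi,z)$ satisfies (A.3) for Lebesgue-almost every $(\xi,z)\in\mathbb R^2$. Zero is in the support of $X$. So we can choose such $y=y_i$ close enough to zero that (A.2) remains true for
$$x_i(\xi,z)=y_i+h_i(\xi,z).$$

**Step 1: complexifying the normalization.** Write $a=r/s$ with positive integers $r,s$. For $|u|<1$ and $(\xi,z)\in\mathbb C^2$ set
$$\Phi_i=(\kappa-K_u(x_i))^sK(x_i)^r-\mu^s,\qquad\Phi=(\kappa-K_u(\xi h))^sP(\xi,z)^r-\mu^s.$$
Then $\Phi_i\to\Phi$ locally uniformly. The set
$$\mathcal M=\{\Phi=0,\ \partial_z\Phi\ne0\}$$
is a complex manifold with local coordinates $(u,\xi)$.

Fix a relatively compact open subset of $\mathcal M$ and take $i$ large. By Rouché's theorem, the zero $z_i$ of $\Phi_i(u,\xi,\cdot)$ nearest to $z$ is unique and simple, and it is a holomorphic function of the point $(u,\xi,z)$. It converges uniformly to $z$, and it is real at real points. Define
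$$G_{ij}=\big\langle\ell^{(j)},\delta_uS(x_i(\xi,z_i))\big\rangle-f^*(x_i(\xi,z_i)),$$
$$U=\limsup_{i\to\infty}\,\limsup_{j\to\infty}\,L_j^{-1}\log|G_{ij}|.$$

The Borel function $U$ is defined on all of $\mathcal M$. On compact sets $|G_{ij}|\le C_ie^{L_j}$, so $U\le1$. By (P1) and two applications of Fatou's lemma,
$$U(\zeta)\le\int U\,d\omega_\zeta\tag{A.4}$$
for relatively compact domains in any Riemann surface contained in $\mathcal M$.

**Step 2: the real points.** Let $\mathcal M_+$ be the set of real points of $\mathcal M$ with $u>0$, $P(\xi,z)>M$ and $K_u(\xi h)<\kappa$.

Near such a point and for large $i$, the equation $\Phi_i=0$ says that the real path $x=x_i(\xi,z_i)$ satisfies $K_u(x)=\psi(K(x))$. Hence $\delta_uS(x)=\widehat S(x)$.

Since $\partial_uK_u(x)>0$, we have $\partial_uz_i\ne0$. So $(u,\xi)\mapsto(\xi,z_i)$ is a local diffeomorphism, and preimages of null sets are null. By the choice of $y_i$,
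$$U\le-c\quad\text{almost everywhere on }\mathcal M_+.\tag{A.5}$$

**Step 3: a disc through $u=0$.** Fix any real $\xi_0>0$ with $K(\xi_0h)>M$. By (S2), all large $\xi_0$ qualify. Near real points with $K_u(\xi h)<\kappa$, define
$$\tilde k(u,\xi)=\Big(\frac{\mu}{\kappa-K_u(\xi h)}\Big)^{1/a},\qquad m(u,\xi)=\frac{\tilde k(u,\xi)-K(\xi h)}{q(\xi)},$$
using the positive branch. If $(1+z^2)^2=m(u,\xi)\notin\{0,1\}$, then $P=\tilde k$ and $\partial_zP\ne0$. Hence $(u,\xi,z)\in\mathcal M$.

We have $\tilde k(0,\xi_0)=(\mu/(\kappa-1))^{1/a}\le M$, and so $m(0,\xi_0)<0$. Choose $u_0>0$ such that $(1+z^2)^2=m(u,\xi_0)$ has a holomorphic solution $z(u)$ near the disc $|u|\le u_0$, with
$$\zeta(u):=(u,\xi_0,z(u))\in\mathcal M.$$
We may also require $m(u,\xi_0)<0$ and $K_u(\xi_0h)<\kappa$ for $u\in[0,u_0]$.

**Step 4: propagation at fixed $u$.** Fix $u\in(0,u_0)$, and let $\Sigma_u$ be the section of $\mathcal M$ at $u$. It is a possibly disconnected Riemann surface. Let $\xi_u>\xi_0$ be the first real solution of $K_u(\xi h)=\kappa$, which exists since $h_T\neq0$. As $\xi\uparrow\xi_u$, both $\tilde k$ and $m$ tend to $+\infty$.

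*Each component of $\Sigma_u$ is parabolic.* The function $\Phi(u,\xi,\cdot)$ is a polynomial of degree $4r$ whose coefficients are entire in $\xi$. For $\xi$ slightly below $\xi_u$, its roots solve
$$(1+z^2)^2=\frac{\vartheta\tilde k-K(\xi h)}{q(\xi)},\qquad\vartheta^r=1.$$
The $r$ right-hand sides are distinct and large, so these roots are simple. Hence the leading coefficient and the discriminant vanish only on a discrete set $Z$. Over $\mathbb C\setminus Z$, the surface $\Sigma_u$ is a finite covering, and (P3) applies.

*The component containing $\zeta(u)$ meets $\mathcal M_+$.* Choose $\xi_1\in(\xi_0,\xi_u)$ with $m(u,\xi_1)>1$ and $\tilde k(u,\xi_1)>M$. Continue the root $z(u)$ from $\xi_0$ to $\xi_1$ within a thin complex neighbourhood of $[\xi_0,\xi_1]$, avoiding the points where $m\in\{0,1\}$. On arrival, $1+z^2=\pm\sqrt m$.

The function $m(u,\cdot)$ changes sign on $[\xi_0,\xi_1]$, so it has a zero of odd order. An extra loop around that zero reverses the sign of $1+z^2$. We can therefore arrive with $1+z^2=\sqrt m>1$. This endpoint lies on a real analytic arc in $\Sigma_u\cap\mathcal M_+$.

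For almost every $u$, (A.5) and Fubini's theorem give $U\le-c$ almost everywhere on this arc. Apply (A.4) to an exhaustion of the component, slit along the arc. Since $U\le1$, (P1) and (P3) yield
$$U(\zeta(u))\le-c\quad\text{for almost every }u\in(0,u_0).$$

**Step 5: propagation to $u=0$.** Apply (A.4) to the image under $\zeta$ of the disc $|u|<u_0$ slit along $[\rho,u_0)$, and let $\rho\to0$. By (P2), $U(\zeta(0))\le-c$.

At $u=0$ the dilated signature equals $1$. So
$$G_{ij}(\zeta(0))=\ell_0^{(j)}-f^*(x_i(\xi_0,z_i)),$$
where $\ell_0^{(j)}$ is the level-zero coefficient. For all large $i$, this tends to zero as $j\to\infty$. Thus $\lim_j\ell_0^{(j)}$ exists and equals $f^*(x_i(\xi_0,z_i))$. Letting $i\to\infty$ and using (A.2),
$$\lim_{j\to\infty}\ell_0^{(j)}=f^*(\xi_0h).$$
The left-hand side does not depend on $\xi_0$, which was an arbitrary large real number. So the entire function $\xi\mapsto f^*(\xi h)$ is constant, a contradiction. ∎

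### A.4 Bounding the finite-sample error

To cover arbitrarily small $\lambda$, we show that the sample can be interpolated with moderate norm.

**Lemma 8.** *Let $n=\lceil5\log_2N\rceil$. For any profile and large $N$, with probability at least $1-C/N$, each $\widehat S(X_i)$ is at distance more than $n^{-7n}$ from the span of the others.*

*Proof.* Divide $[0,T]$ into equal intervals $J_1,\dots,J_n$. For $\varepsilon\in\{0,1\}^n$, let $h_\varepsilon$ be the path with derivative $\varepsilon_be_1$ on $J_b$. For a word $w\in\{0,1\}^n$ put
$$p_w^x(\varepsilon)=S^w(x+h_\varepsilon).$$
Let $\mathcal P_l$ be the space of polynomial functions of degree at most $l$ on $\{0,1\}^n$. If $w$ has $l$ ones, then $p_w^0\in\mathcal P_l$ and $p_w^x-p_w^0\in\mathcal P_{l-1}$. This follows from multilinearity for Lipschitz $x$, and from continuity in general.

**Step 1.** We claim that the $p_w^0$ with at most $l$ ones span $\mathcal P_l$. A word with exactly $l$ ones gives an integral
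$$\int_{t_1<\dots<t_l}B_w(t)\,dx^1_{t_1}\cdots dx^1_{t_l}.$$
Up to constants, the $B_w$ are the Bernstein basis of the polynomials of degree at most $n-l$ on the simplex. For $b_1<\dots<b_l$, the coefficient of $\varepsilon_{b_1}\cdots\varepsilon_{b_l}$ in $p_w^0$ is the integral of $B_w$ over $J_{b_1}\times\dots\times J_{b_l}$.

Integration over translates of a box is a bijection on polynomials of degree at most $n-l$. These polynomials interpolate every function on $\{1\le b_1<\dots<b_l\le n\}$. Indeed, with $b_0=b_0'=0$ and $b_{l+1}=b'_{l+1}=n+1$, the indicator of $b'$ is
$$\prod_{i=0}^l\binom{b_{i+1}-b_i-1}{b'_{i+1}-b'_i-1}.$$
The claim follows by induction on $l$.

**Step 2.** Let $\mathcal I\subset\{0,1\}^n$ have $2N$ elements. Select words greedily, in order of their number of ones, so that the restrictions $p_w^0|_{\mathcal I}$ form a basis of $\mathbb R^{\mathcal I}$. By Step 1, the square matrices $(p_w^x(\varepsilon))$ and $(p_w^0(\varepsilon))$ differ by unitriangular row operations.

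By Chen's identity, the entries of the second matrix are integer multiples of $(T/n)^n/n!$. It is invertible, so for every $x$,
$$\big|\det(p_w^x(\varepsilon))\big|\ge(T^nn^{-2n})^{2N}.\tag{A.6}$$

**Step 3.** Fix a subspace $W$ of dimension at most $N$, and set
$$\mathcal A=\{x:\ \Lambda(x)\ge1/n,\ \operatorname{dist}(\widehat S(x),W)\le n^{-7n}\}.$$
Suppose that $x+h_\varepsilon\in\mathcal A$ for all $\varepsilon\in\mathcal I$, and consider the square matrix $(\widehat S^w(x+h_\varepsilon))$. By (A.6), its determinant has modulus at least $(T^{2n}n^{-6n})^N$.

On the other hand, all its singular values are at most $\sqrt{2N\kappa}$, and $N$ of them are at most $\sqrt{2N}\,n^{-7n}$. So the modulus is at most $(2N\sqrt\kappa\,n^{-7n})^N$. For large $N$ this is a contradiction.

Thus, for every $x$, fewer than $2N$ of the $2^n$ paths $x+h_\varepsilon$ lie in $\mathcal A$. By (2.1), $\mathbb P(X\in\mathcal A)^2\le e^T\,\mathbb P(X+h_\varepsilon\in\mathcal A)$. Averaging over $\varepsilon$ gives $\mathbb P(X\in\mathcal A)\le CN^{-2}$. Also, $\mathbb P(\Lambda(X)<1/n)\le CN^{-2}$ by (A.1).

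Apply these bounds to $X_i$ conditionally on the other samples, and sum over $i$. ∎

*Proof of Theorem 4.* (i) We use the leave-one-out argument of [Zha03]. Add an independent sample $(X_0,Y_0)$ and put
$$\phi_i=\widehat S(X_i),\qquad A=\lambda N+\sum_{i=1}^N\phi_i\otimes\phi_i,\qquad s=\langle\phi_0,A^{-1}\phi_0\rangle\le\frac{\kappa}{\lambda N}.$$
Let $f_+$ minimize $\sum_{i=0}^N(f(X_i)-Y_i)^2+\lambda N\|f\|^2_{\widehat{\mathcal H}}$. The normal equations give
$$\hat f_N^\lambda(X_0)-Y_0=(1+s)(f_+(X_0)-Y_0).$$
By exchangeability and the minimality of $f_+$, for every $R$,
$$\mathbb E(\hat f_N^\lambda(X_0)-Y_0)^2\le\Big(1+\frac\kappa{\lambda N}\Big)^2\Big(\mathbb E(Y-f^*(X))^2+D(R)+\lambda R^2\Big).$$
Subtract $\mathbb E(Y-f^*(X))^2$, take $R=N^{\beta/4}$, and use (3.1).

(ii) On the event of Lemma 8, the dual basis of $(\widehat S(X_i))_i$ gives an interpolant of norm at most $n^{7n}\sum_i|Y_i|$. By Markov's inequality, $\sum_i|Y_i|\le N^2$ with probability at least $1-C/N$. The norm of a ridge estimator never exceeds that of an interpolant. So, for all $\lambda>0$ simultaneously,
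$$\|\hat f_N^\lambda\|_{\widehat{\mathcal H}}\le\exp(C\log N\log\log N).$$
Now apply (3.2).

(iii) Comparison with $f=0$ gives $\lambda\|\hat f_N^\lambda\|_{\widehat{\mathcal H}}^2\le N^{-1}\sum_iY_i^2$. This is at most $N$ with probability at least $1-C/N$. Apply Theorem 1 with $R=N^{(1+\beta)/2}$. ∎

### A.5 The inverted signature kernel

*Proof of Theorem 5.* By (S4), we can choose $n\le C\log N/\log\log N$ with $\mathbb EK_{>n}\le N^{-2}$. Put
$$f=\frac{f^*_{\le n}\,K_{\le n}}{K},\qquad r=f^*-f.$$
By the shuffle identity, the numerator equals $\langle\ell,S\rangle$ with $\|\ell\|\le C^n\|\ell^*\|$. So $f=\langle\ell,\check S\rangle$. Moreover,
$$|r|\le|f^*_{>n}|+|f^*_{\le n}|\,\frac{K_{>n}}K\le2\|\ell^*\|\sqrt{K_{>n}},$$
so that $\|r\|_2^2\le4\|\ell^*\|^2N^{-2}$.

The remaining computation is in the style of [MR22]. Let $\phi$ be the feature map $\check S$ or $(\check S,\widehat S)$, and regard $\ell$ as a vector of its feature space. Define $\phi_i$, $A$ and $s$ as in the previous proof, with $\lambda N=1$. Then
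$$s=\|A^{-1}\phi_0\|^2+\sum_{i=1}^N\langle\phi_i,A^{-1}\phi_0\rangle^2\le1+\kappa.$$
With $\varepsilon_i=Y_i-f^*(X_i)$, the normal equations give
$$\check f_N(X_0)-f(X_0)=\Big\langle A^{-1}\phi_0,\,-\ell+\sum_{i=1}^N\big(r(X_i)+\varepsilon_i\big)\phi_i\Big\rangle.$$
Given the paths, the noise term has second moment at most $\sigma^2s$. By Cauchy–Schwarz, the square of the remaining term is at most $(\|\ell\|^2+\sum_ir(X_i)^2)\,s$. Hence
$$\mathbb E\,\mathcal E_{\rm rel}[\check f_N]\le CN\|r\|_2^2+3\big(\|\ell\|^2+\sigma^2\big)\,\mathbb Es.\tag{A.7}$$

Let $\Sigma=\sum_{i=0}^N\phi_i\otimes\phi_i$. The Sherman–Morrison formula and exchangeability give
$$\mathbb E\frac s{1+s}=\frac{\mathbb E\operatorname{Tr}\big(\Sigma(1+\Sigma)^{-1}\big)}{N+1}\le\frac{2(d+1)^{n+1}}{N+1}+2\,\mathbb EK_{>n}.$$
For the inequality, bound $\Sigma(1+\Sigma)^{-1}$ by the identity on the levels up to $n$, and by $\Sigma$ on the higher levels. Since $s\le1+\kappa$, we get $\mathbb Es\le C^n/N$. Inserting this into (A.7) proves the theorem. ∎
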